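\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Oh}{\mathcal{O}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\op}[1]{\textnormal{\textsc{#1}}}
\DeclareMathOperator{\lcp}{lcp}
\DeclareMathOperator{\start}{start}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\loc}{loc}

\title{Longest Common Extension of a Dynamic String:\\
Constant-Time Updates with Polylogarithmic Work\\
and Optimal Parallel Query Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A longest common extension (LCE) query asks how far a string reads the same from two given positions. Albert showed that, for a string of length at most $n$ over an integer alphabet, a common CRCW PRAM can process insertions, deletions and LCE queries in constant time with $\Oh(n^\epsilon)$ work each.

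We reduce the work of an update to polylogarithmic and the space to linear, and we determine the parallel query time. Let $u$ and $q$ lie between a fixed power of $\log n$ and $n$. Our deterministic algorithm processes updates in constant time on $u$ processors and answers queries on $q$ processors in time $\Oh\big(1+\log\frac{\log n}{\log\max\{u,q\}}\big)$. A cell-probe lower bound shows that this query time is optimal up to a constant factor for worst-case update work $\Oh(u)$ and words of $\Oh(\log n)$ bits, even with randomization. Hence constant query time requires $n^{\Omega(1)}$ work for updates or for queries, and spending it on either one is enough.

If characters are only substituted, or added and removed at the right end, then both updates and queries run in constant time with polylogarithmic work. As an application, square-freeness can be maintained within the same bounds under such updates.
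\end{abstract}

\section{Introduction}\label{sec:intro}

The longest common extension (LCE) of two positions $i,j$ of a string $S$ is the number of steps for which $S$ reads the same from both. Reading to the right gives the length of the longest common prefix (LCP) of $S[i,|S|]$ and $S[j,|S|]$. Reading to the left gives the length of the longest common suffix (LCS) of $S[1,i]$ and $S[1,j]$.

\subparagraph{Background on LCE Queries}
Landau and Vishkin \cite{LV} used these queries for approximate pattern matching, and they have since become a standard subroutine. On a static string they take constant time after linear preprocessing. For strings that change, a line of work that starts with the equality tests of Mehlhorn, Sundar and Uhrig \cite{MSU} achieves polylogarithmic sequential time per operation. It includes the structure of Alstrup, Brodal and Rauhe \cite{ABR}, the randomized logarithmic bounds of Gawrychowski et al.\ \cite{GKKLS}, and the deterministic structure of Kempa and Kociumaka \cite{KK22}.

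\subparagraph{Parallel Constant-Time Algorithms}
Albert \cite[Theorem 1]{Albert} considered dynamic LCE queries on a common CRCW PRAM. For every $\epsilon>0$, his algorithm handles an insertion, a deletion or a query in constant time on $\Oh(n^\epsilon)$ processors, where $n$ bounds the length of the string. Its space and its initialization work are $\Oh(n\log n\log^*n)$. This leaves a large gap to the sequential work bounds, and Albert asks for a constant-time algorithm with a matching lower bound.

\subparagraph{Our Contributions}
We improve Albert's theorem and prove a matching lower bound on the query time. For $2\le x\le n$ let
\[
\lambda(x)=1+\log\frac{\log n}{\log x}.
\]

\begin{theorem}\label{thm:main}
There is a constant $c$ such that, for every $u$ with $\log^c n\le u\le n$, a deterministic algorithm on a common CRCW PRAM maintains a string over $[1,n]$ of fixed maximum length $n$ with the following bounds.
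\begin{itemize}
\item The data structure occupies $\Oh(n)$ words.
\item It is initialized for the empty string in constant time on $\Oh(n)$ processors.
\item Inserting or deleting a character takes constant time on $u$ processors.
\item For every $q$ with $\log^c n\le q\le n$, an LCE query takes time $\Oh(\lambda(\max\{u,q\}))$ on $q$ processors.
\end{itemize}
All bounds are worst-case, and the hidden constants do not depend on $u$ or $q$.
\end{theorem}

The choice $u=\log^c n$, $q=n^\epsilon$ retains Albert's query bound and improves the other three. Table~\ref{tab:results} shows further choices. For all of them the query time is the best possible.

\begin{theorem}\label{thm:lower}
Consider a cell-probe data structure with $w$-bit cells and addresses that supports insertions and LCP queries on a binary string of length at most $n$. Suppose that every insertion changes at most $u$ cells, and that every query reads the memory in $t$ rounds of at most $q$ cells each, where $u,q,t\ge1$. Then
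\[
n<\big(10^5\,t^3\,(u+q)\,w\big)^{4^t},
\]
even if the structure is randomized and a query may err with probability $1/3$. In particular, if $w=\Oh(\log n)$ and $\log n\le\max\{u,q\}\le n$, then $t=\Omega(\lambda(\max\{u,q\}))$.
\end{theorem}

For constant $t$ and $w=\Oh(\log n)$ this gives $u+q=\Omega(n^{4^{-t}}/\log n)$. So the work $n^\epsilon$ can be removed from either of the two operations, but not from both. The obstacle is that insertions shift positions, and it disappears when they do not.

\begin{theorem}\label{thm:subst}
Suppose that every update substitutes a character, appends a character, or removes the last character. Then updates and LCE queries both run deterministically in constant time on $\log^{\Oh(1)}n$ processors of a common CRCW PRAM. Space and initialization are as in Theorem~\ref{thm:main}.
\end{theorem}

Under these updates, square-freeness can also be maintained in constant time with polylogarithmic work (Corollary~\ref{cor:squares}).

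\begin{table}[ht]
\centering
\begin{tabular}{l|c|c|c|c}
 & update work & query processors & query time & space\\ \hline
Albert \cite{Albert} & $n^\epsilon$ & $n^\epsilon$ & constant for fixed $\epsilon$ & $n\log n\log^*n$\\ \hline
Theorem~\ref{thm:main} & $\log^c n$ & $n^\epsilon$ & $\log(1/\epsilon)$ & $n$\\
Theorem~\ref{thm:main} & $n^\epsilon$ & $\log^c n$ & $\log(1/\epsilon)$ & $n$\\
Theorem~\ref{thm:main} & $\log^c n$ & $\log^c n$ & $\log\log n$ & $n$
\end{tabular}
\caption{Asymptotic bounds under insertions and deletions, for fixed $0<\epsilon\le1/2$. Updates take constant time in every row.}
\label{tab:results}
\end{table}

\subparagraph{Related Work}
Dynamic constant-time algorithms go back to the class DynFO of Patnaik and Immerman \cite{PI}, and Schmidt et al.\ \cite{SSTVZ} began to study their work. From Albert \cite{Albert} we take the idea of querying an outdated structure and cutting the query at the recent changes. That idea builds on the muddling technique of Datta et al.\ \cite{DMSVZ}.

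Our sampled positions are a variant of synchronizing sets \cite{KK19} and partitioning sets \cite{BGP}. We construct them much as Kosolobov and Sivukhin \cite[Section 3]{KS} do for static strings, by applying deterministic coin tossing \cite{CV} directly to substrings. Sorting the sampled substrings, and treating the ends of periodic stretches separately, is also familiar from these papers. Our list structure draws on exponential search trees \cite{AT}, global rebuilding \cite{Overmars}, the counter game of Dietz and Sleator \cite{DS}, and lazily refreshed prefix sums \cite{Dietz,RRR}.

For other dynamic problems, polynomial lower bounds are known for non-adaptive queries \cite{BL} and for semi-adaptive queries \cite{KW,DL}. Our lower bound combines epochs \cite{FS} with round elimination \cite{MNSW}. The elimination step adapts the counting argument that is used for shift and addressing functions in simultaneous communication \cite{PRS,BGKL}.

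\subparagraph{Structure}
Section~\ref{sec:informal} outlines the ideas and Section~\ref{sec:prelim} fixes the notation. Sections~\ref{sec:data}, \ref{sec:queries} and~\ref{sec:updates} present the data structure, its queries and its updates, which proves Theorems~\ref{thm:main} and~\ref{thm:subst}. Section~\ref{sec:lower} proves Theorem~\ref{thm:lower}, and Section~\ref{sec:app} treats squares. Two lemmas are proved in the appendix.

\section{Informal Description of the Algorithm}\label{sec:informal}

\subparagraph{LCE Queries without a Search}
Albert finds the LCE by an $n^\epsilon$-ary search with equality tests. We avoid this search. At each scale we sample positions consistently and keep the substrings that start there in sorted order. One range minimum then gives the LCP of two sampled substrings. In a query, all scales propose a few offsets at the same time. One of the proposals is the first mismatch, so it suffices to test them all and return the smallest mismatch.

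\subparagraph{Finding a Position}
The expensive step is to find the $i$-th character. We use a tree in which a node with $W$ items has about $\sqrt W$ children. A child boundary moves by at most one position per update. An outdated table therefore still tells us roughly which child to enter, and each layer costs constant time. After $\Oh(\lambda(q))$ layers, the remaining subtree is small enough to be searched exhaustively.

\subparagraph{Updates in Constant Time}
We show that a whole batch of updates can be processed in a polylogarithmic number $\beta$ of parallel steps, where $\beta$ does not depend on the size of the batch. We collect $\Theta(\beta)$ updates into a batch and execute one step of it with each later update. Meanwhile, queries use a second, frozen copy of the structure.

\subparagraph{Why Queries Cannot Be Faster}
A few insertions in front of a long segment move all of its parts. We nest such shifts so that reading one character amounts to following a path in a tree. Each round of memory accesses then helps with only one level of this tree.

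\section{Preliminaries}\label{sec:prelim}

\subsection{Model of Computation}
A common CRCW PRAM has synchronous processors and a shared memory. Simultaneous reads are unrestricted, and simultaneous writes to a cell must agree on the value. Words have $\Oh(\log n)$ bits. Arithmetic, including multiplication and division, and bit operations take constant time. Only the shared memory persists between operations. Work is time multiplied by the number of processors. We often use that $m^2$ processors find the minimum of $m$ words in constant time.

Logarithms are binary, $L=\lceil\log n\rceil$, and $n$ exceeds a suitable constant. \emph{Polylog} stands for $L^{\Oh(1)}$ with an absolute constant in the exponent.

\subsection{Definitions}

\subparagraph{Strings}
The alphabet is $[1,n]$. We set $S[x]=0$ for all integers $x\notin[1,|S|]$. Let $\lcp(i,j)$ be the least $d\ge0$ with $S[i+d]\ne S[j+d]$, or $\infty$ if there is none. For distinct $i,j\in[1,|S|]$ this is the length of the LCP. In every other case, $\lcp(i,j)$ is computed in constant time from $i$, $j$ and $|S|$. A segment has period $\pi\ge1$ if any two of its characters at distance $\pi$ are equal.

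\begin{lemma}\label{lem:glue}
If two segments have periods $\pi,\pi'\le g$ and share at least $2g$ positions, then their union has period $\pi$.
\end{lemma}
\begin{proof}
By the theorem of Fine and Wilf \cite{FW}, a string of length at least $\pi+\pi'$ with periods $\pi$ and $\pi'$ has period $d=\gcd(\pi,\pi')$. This applies to the intersection. The intersection contains a full period of each segment, so both segments have period $d$. Hence so does their union, and $d$ divides $\pi$.
\end{proof}

\subparagraph{Dynamic LCE Problem}
We study the same problem as \cite{Albert}.
\begin{itemize}
\item \emph{Problem:} \op{DynamicLce}
\item \emph{Initialization:} the empty string $S$ and a maximum length $n$
\item \emph{Updates:} $\op{Insert}(i,\sigma)$ makes $\sigma$ the new $i$-th character, and $\op{Delete}(i)$ removes the $i$-th character.
\item \emph{Queries:} $\op{Lcp}(i,j)$ and $\op{Lcs}(i,j)$ return the lengths defined in Section~\ref{sec:intro}.
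\end{itemize}
We describe only \op{Lcp}. A mirror image of the whole structure handles \op{Lcs}.

\subparagraph{Batches}
A \emph{batch} is a sequence of $m\le n$ edits of a string or list. Its \emph{normal form} describes the result as a concatenation of $\Oh(m)$ \emph{pieces}. A piece is either an unchanged interval of the old sequence or a single new or modified element. The normal form is computed in polylog time on $m^{\Oh(1)}$ processors, by composing the descriptions of the single edits along a balanced binary tree. From it we read off an equivalent batch of at most $m$ edits in which the deletions come first.

\subsection{Auxiliary Problem}
All our information is stored in lists of the following kind.
\begin{itemize}
\item \emph{Problem:} \op{IndexedList}
\item \emph{Initialization:} an empty list for at most $n$ items. An item has a one-word integer \emph{value} and $\Oh(1)$ words of further data. It is addressed by a \emph{handle} that stays fixed while the item is in the list.
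\item \emph{Updates:} batches of edits, each of which inserts an item, deletes an item or changes a value at a given index
\item \emph{Queries:}
\begin{itemize}
\item $\op{Select}(i)$ returns the handle of the $i$-th item.
\item $\op{Rank}(z)$ returns the index of the item with handle $z$.
\item $\op{Min}(z,z')$ tells which of the two items comes first. It also returns an item of least value strictly between them, if there is one.
\end{itemize}
\end{itemize}

\begin{lemma}\label{lem:list}
For $2\le b\le\sqrt n$, \op{IndexedList} has a deterministic solution on a common CRCW PRAM with the following bounds.
\begin{itemize}
\item It occupies $\Oh(n)+(bL)^{\Oh(1)}$ words and is set up on zeroed memory with polylog work.
\item A batch of at most $b$ edits takes polylog time on $(bL)^{\Oh(1)}$ processors.
\item \op{Min} takes constant time on polylog processors.
\item For $2\le p\le n$, \op{Select} and \op{Rank} take time $\Oh(\lambda(\max\{p,b\}))$ on $(pL)^{\Oh(1)}$ processors.
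\end{itemize}
Queries do not modify the structure. No hidden constant depends on $b$ or $p$.
\end{lemma}

The proof is in Appendix~\ref{app:list}. Taking $p=2$ shows that a single processor can answer any list query in polylog time.

\section{Data Structure}\label{sec:data}

\subparagraph{Anchors}
We use deterministic coin tossing in the following form \cite{CV,GPS}. Suppose that disjoint directed paths are properly colored with $\Oh(\log n)$-bit colors. Then a fixed rule selects a maximal independent set. Its decision for a vertex depends only on the colored subpath within $\rho=\Oh(\log^*n)$ edges of that vertex, and it can be evaluated in polylog time.

\begin{definition}\label{def:anchors}
The sets $A_0\supseteq A_1\supseteq\dots\supseteq A_L$ of \emph{anchors} start with $A_0=[1,|S|]$. Let $k\ge1$ and $g=2^k$.
\begin{enumerate}
\item The \emph{window} of $a\in A_{k-1}$ is $S[a-3g,a+3g]$. The \emph{partner} of $a$ is the next element of $A_{k-1}$, provided that it is smaller than $a+g$.
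\item An element is \emph{redundant} if it has a partner with the same window. The other elements form directed paths, with an edge from each to its partner if that partner exists and is not redundant.
\item A vertex with an outgoing edge is colored $(d,\sigma)$. Here $d$ is the first index at which its window differs from that of its partner, and $\sigma$ is the character of its own window at $d$. All other vertices get one special color.
\item $A_k$ is the maximal independent set selected by coin tossing.
\end{enumerate}
\end{definition}

The coloring is proper, since two adjacent vertices with the same $d$ differ in $\sigma$. Let $r_k=L\cdot2^k$. We call a position \emph{$k$-free} if no element of $A_k$ is within distance $3\cdot2^k$ of it.

\begin{lemma}\label{lem:anchors}
The following hold for $0\le k\le L$ and $g=2^k$.
\begin{enumerate}
\item Sparseness: Distinct elements of $A_k$ have distance at least $g$.
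\item Consistency: Whether $x\in A_k$ is a function of the string $S[x-r_k,x+r_k]$ alone.
\item Density: If $x$ is $k$-free, then $S[x-g,x+g]$ has a period $\pi\le g$. One can choose $\pi$ to be $1$ or, for some $j<k$, the distance of two elements of $A_j\cap[x-6\cdot2^j,x+6\cdot2^j]$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:anchors}.

\subparagraph{Samples and Keys}
Let $a\in A_k$, $g=2^k$ and $x=a-3g-1$. Suppose that $x$ is $k$-free, and let $\pi\le g$ be a period of $S[x-g,x+g]$. The \emph{break} of $a$ is the least $e\in(x+g,\,a+r_k]$ with $S[e]\ne S[e-\pi]$, if there is one. By Lemma~\ref{lem:glue} it does not depend on the choice of $\pi$. If $x$ is not $k$-free, then $a$ has no break.

The \emph{samples} of $a$ on level $k$ are $a$ itself and its break. The \emph{key} of a sample $z$ is $S[z,z+6r_k)$. Consistency gives the following locality property.
\begin{quote}
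$(*)$ The string $S[a-7r_k,a+7r_k]$ determines whether $a\in A_k$, the offsets of its level-$k$ samples from $a$, and their keys.
\end{quote}

\subparagraph{Snapshots}
We store only the levels from $k_0=\lceil\log L\rceil$ to $L$. The \emph{height} of a position is the largest such level on which it is an anchor, or $0$ if there is none. A \emph{snapshot} of $S$ consists of two instances of \op{IndexedList}.
\begin{itemize}
\item The \emph{text list} $\cT$ has one item per character. Its value is minus the height.
\item The \emph{key list} $\cK$ has one \emph{entry} for each level $k\in[k_0,L]$, anchor $a\in A_k$ and sample $z$ of $a$. The entry stores $k$, the handle of $a$ in $\cT$, and $z-a$. Entries are sorted by level and then by key. The value of an entry is the length of the LCP of its key and the preceding key, or $0$ for the first entry of a level.
\end{itemize}
Each position of positive height owns an array with the handles of its $\Oh(L)$ entries. By sparseness there are $\Oh(n/L)$ such positions and $\Oh(n/L)$ entries. A snapshot therefore occupies $\Oh(n)+(bL)^{\Oh(1)}$ words.

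During an update, the upper levels will be only partly present. We call a snapshot \emph{complete below $k$} if three conditions hold. First, $\cT$ spells $S$. Second, for $k_0\le j<k$ the positions of stored height at least $j$ are exactly $A_j$. Third, $\cK$ is sorted, has the values described above, and contains all entries of these levels.

\subparagraph{Up-to-date Information}
Updates are grouped into \emph{phases} of $\beta$ updates, where $\beta$ is polylog and is fixed in Section~\ref{sec:updates}. Let $S_\varphi$ be the string at the start of phase $\varphi$; it is empty for $\varphi\le0$. We keep two snapshots. During phase $\varphi$, one of them is \emph{frozen} and represents $S_{\varphi-1}$, while the other is being updated.

We also keep a log of the last $3\beta$ updates and two \emph{records}. The records describe the current string by $\Oh(\beta)$ pieces, one relative to $S_{\varphi-1}$ and one relative to $S_\varphi$. A record is an array of pieces in left-to-right order. Each piece stores its length, its current start, and either its start in the older string or its single character. Empty pieces are allowed. A final piece holds the character $0$ at position $|S|+1$.

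\section{Queries}\label{sec:queries}

We first show that the samples reveal the first mismatch. We then answer queries on a snapshot, and finally on the current string.

\subparagraph{Locating the Mismatch}
Let $Z_k(i)$ be the set of all offsets $z-i$, where $z$ is a level-$k$ sample of an anchor in $A_k\cap[i,i+7r_k]$. By sparseness, $|Z_k(i)|=\Oh(L)$.

\begin{lemma}\label{lem:sync}
Let $\ell=\lcp(i,j)$ satisfy $3r_k\le\ell<6r_k$. Then $\ell\in Z_k(i)\cup Z_k(j)$, or $Z_k(i)\cap Z_k(j)$ contains an offset in $[0,\ell]$.
\end{lemma}
\begin{proof}
Write $r=r_k$ and $g=2^k$. For $d\in[r,\ell-r)$, consistency shows that $i+d\in A_k$ if and only if $j+d\in A_k$. If both hold for some such $d$, we are done. So assume that there is no anchor at these offsets.

Let $d_0=r+3g$. Since $r+6g<\ell-r$, both $i+d_0$ and $j+d_0$ are $k$-free. The common segment at offsets $[d_0-g,d_0+g]$ therefore has a period $\pi\le g$. Let $d>d_0+g$ be least such that
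\[
S[i+d]\ne S[i+d-\pi]\qquad\text{or}\qquad S[j+d]\ne S[j+d-\pi].
\]
At least one of these inequalities holds at offset $\ell$, so $d\le\ell$. If only one holds at $d$, then $S[i+d]\ne S[j+d]$ and $d=\ell$. By symmetry, it thus suffices to show that the first inequality implies $d\in Z_k(i)$.

The segment $S[i+d_0-g,i+d)$ has period $\pi$, and this period does not extend to $i+d$. By Lemma~\ref{lem:glue}, $S[i+d-2g,i+d]$ has no period of length at most $g$. By density, $i+d-g$ is not $k$-free. Hence there is a $k$-free $x\in[i+d_0,\,i+d-g)$ such that $x+1$ is not $k$-free. This means that $a=x+3g+1$ is in $A_k$.

We have $i+r<a\le i+d+2g\le i+7r$. Our assumption then forces $a\ge i+\ell-r$, so $i+d\le a+r$. Moreover, $[x-g,x+g]$ lies inside $[i+d_0-g,i+d)$. Thus $i+d$ is the break of $a$.
\end{proof}

\subparagraph{Queries on a Snapshot}
A \emph{list round} consists of polylog many list queries in parallel, followed by a constant number of steps on polylog processors.

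A constant number of list rounds suffices to list the anchors of a stored level $k$ in an interval of length $2^kL^{\Oh(1)}$. We cut the interval into parts of length at most $2^k$, each of which contains at most one anchor. For each part we call \op{Select} on its two ends and \op{Min} between them, inspect the three heights, and call \op{Rank}.

\begin{lemma}\label{lem:snapquery}
Let $k_0\le k\le L+1$. On a snapshot that is complete below $k$, the value $\min\{\lcp(i,j),3r_k\}$ can be computed in a constant number of list rounds. The only query made to $\cK$ is \op{Min}.
\end{lemma}
\begin{proof}
We may assume that $i$ and $j$ are distinct and in $[1,|S|]$. For all levels $k'\in[k_0,k)$ in parallel, we list the anchors that define $Z_{k'}(i)$ and $Z_{k'}(j)$ and read their entries. The \emph{candidates} are
\begin{enumerate}
\item all offsets in $[0,3r_{k_0})$,
\item all non-negative offsets in $Z_{k'}(i)\cup Z_{k'}(j)$, and
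\item for each non-negative $d\in Z_{k'}(i)\cap Z_{k'}(j)$, the sum of $d$ and the length of the LCP of the level-$k'$ keys of $i+d$ and $j+d$.
\end{enumerate}
Since $\cK$ is sorted, the LCP of two keys has as its length the least value after the earlier entry, up to and including the later one. One call of \op{Min} finds it. We test $S[i+d]\ne S[j+d]$ for every candidate $d$, and return the minimum of $3r_k$ and the candidates that pass.

No candidate below $\ell=\lcp(i,j)$ passes. It remains to see that $\ell$ is a candidate if $\ell<3r_k$. This is clear for $\ell<3r_{k_0}$. Otherwise $3r_{k'}\le\ell<6r_{k'}$ for some $k'\in[k_0,k)$, and Lemma~\ref{lem:sync} applies. In its first case, $\ell$ is a candidate of the second kind. In its second case there is a common offset $d\in[0,\ell]$. The two keys have length $6r_{k'}>\ell-d$, so $\ell$ is a candidate of the third kind.
\end{proof}

Since $3r_{L+1}>n$, a finished snapshot yields $\lcp(i,j)$ itself.

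\subparagraph{Accounting for Delay}
As in \cite[Lemma 7]{Albert}, we cut a query at the recent changes.

\begin{lemma}\label{lem:query}
A query $\op{Lcp}(i,j)$ on the current string takes a constant number of list rounds on the frozen snapshot. The only query made to $\cK$ is \op{Min}.
\end{lemma}
\begin{proof}
The case $i=j$ is trivial. Otherwise, consider in parallel all $\Oh(\beta^2)$ pairs $P,Q$ of pieces in the record relative to $S_{\varphi-1}$. The offsets $d\ge0$ with $i+d\in P$ and $j+d\in Q$ form an interval. If both pieces come from $S_{\varphi-1}$, then Lemma~\ref{lem:snapquery} finds the first mismatch in this interval, if there is one. If not, the interval has at most one element, and we compare two characters. The answer is the smallest mismatch over all pairs.
\end{proof}

\section{Updates}\label{sec:updates}

\subparagraph{Processing a Batch}
The point of the next lemma is that its time bound does not grow with $m$ or $b$.

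\begin{lemma}\label{lem:batch}
A batch of $m\le b/L^2$ insertions and deletions can be applied to a snapshot in polylog time on $(bL)^{\Oh(1)}$ processors.
\end{lemma}
\begin{proof}
Let the batch turn $S$ into $S'$, and compute its normal form. A position $a$ of $S$ or $S'$ is \emph{$k$-clean} if $[a-7r_k,a+7r_k]$ lies inside one unchanged piece. Otherwise it is \emph{$k$-dirty}. In both strings, the $k$-dirty positions are covered by $\Oh(m)$ disjoint $k$-dirty intervals of length $\Oh(r_k)$. A $k$-dirty position is also $(k+1)$-dirty. By $(*)$, the $k$-clean anchors of level $k$, their samples and their keys are the same in $S$ and $S'$.

\emph{Removal.}
For all stored levels $k$, we list the $k$-dirty elements of $A_k$ in $S$ and delete their level-$k$ entries from $\cK$. A surviving entry that follows a run of deleted entries receives the minimum of its own value and theirs. This keeps the values correct. We lower the height of each listed position to the largest stored level on which it is a clean anchor, or to $0$. Then we apply the batch to $\cT$ and give the new characters height $0$.

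Now $\cT$ spells $S'$. For each stored level $k$, the positions of height at least $k$ are exactly the $k$-clean level-$k$ anchors of $S'$, and $\cK$ holds exactly their entries. In particular, the snapshot is complete below $k_0$.

\emph{Restoring a level.}
We treat $k=k_0,\dots,L$ in turn. Assume that the snapshot is complete below $k$. A single processor can then do the following in polylog time.
\begin{enumerate}
\item[(a)] It can find the first mismatch of two segments of length $\Oh(r_k)$, by $\Oh(1)$ applications of Lemma~\ref{lem:snapquery}.
\item[(b)] For $j<k$, it can list $A_j$ in an interval of length $\Oh(r_j)$. For $j\ge k_0$ it uses the heights. For $j<k_0$ it reads the $\Oh(L^2)$ characters within distance $r_j$ of the interval and evaluates Definition~\ref{def:anchors} on them, which is correct by consistency.
\end{enumerate}
We assign one processor to each dirty interval. It lists $A_{k-1}$ within distance $r_k$ of the interval, obtains redundancy and colors from (a), and applies coin tossing. This yields $A_k$ inside the interval. We raise the heights of these $\Oh(mL)$ anchors to $k$, after which $A_k$ can be listed as well.

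For each of these anchors $a$, one processor tests whether $x=a-3\cdot2^k-1$ is $k$-free. If it is, the density statement and (b) give $\Oh(L)$ numbers of which one is a period of $S'[x-2^k,x+2^k]$ of length at most $2^k$. The processor finds such a period, and then the break, with (a).

Each new entry finds its place in $\cK$ by binary search. A comparison uses \op{Select} on $\cK$, \op{Rank} on $\cT$ and (a). The new entries are ordered among themselves by comparing all pairs. We compute the values of the new entries and of their successors with (a), and only then modify $\cK$. The snapshot is now complete below $k+1$.

\emph{Cost.}
The removal and each of the at most $L$ levels make $\Oh(mL^2)=\Oh(b)$ list edits, which are $\Oh(1)$ batches for Lemma~\ref{lem:list}. Everything else consists of $(bL)^{\Oh(1)}$ independent tasks of polylog time, and of prefix sums that collect their results and allocate arrays from a free stack.
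\end{proof}

\subparagraph{Delayed Processing}
Let $\beta$ be a power of $L$ that bounds the number of parallel steps of Lemma~\ref{lem:batch}, together with the set-up of the lists. It does not depend on $b$, so we may require $b\ge4\beta L^2$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
At the start of phase $\varphi$, the snapshot that is not frozen represents $S_{\varphi-2}$. We apply to it, as one batch, the at most $2\beta$ logged updates that lead to $S_\varphi$. Each update of the phase executes one parallel step of this computation, whose registers are saved in the shared memory. At the end of the phase this snapshot represents $S_\varphi$, and the two snapshots exchange roles.

An update also changes the log and both records. In a record it splits one piece, adds or removes one character, moves the later pieces by $\Oh(1)$ array cells, and changes their starts by one. This takes constant time on $\Oh(\beta)$ processors. At the end of a phase we drop the older record and start a new one. An update thus takes constant time on $(bL)^{\Oh(1)}$ processors.

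By Lemmas~\ref{lem:query} and~\ref{lem:list}, a query takes time $\Oh(\lambda(\max\{p,b\}))$ on $(pL)^{\Oh(1)}$ processors. We choose
\[
b=\max\{4\beta L^2,\;2^{\lfloor(\log u)/c'\rfloor}\}\qquad\text{and}\qquad p=2^{\lfloor(\log q)/c'\rfloor}.
\]
If first $c'$ and then $c$ are sufficiently large constants, then $b\le\sqrt n$, the numbers of processors are at most $u$ and $q$, and the space is $\Oh(n)$. Also $\lambda(\max\{p,b\})\le\lambda(\max\{u,q\})+\Oh(1)$.

The initialization clears the memory and computes $L$, $\beta$ and $b$. Each snapshot sets up its lists as part of its first batch. Until then it represents the empty string and is never queried.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:subst}]
Take $b=4\beta L^2$, and treat a substitution as a deletion followed by an insertion. Every character that survives a batch now keeps its index. We can therefore store $\cT$ as an array with a fixed binary tree of minima, and use indices as handles. Then \op{Select} and \op{Rank} on $\cT$ are trivial, and \op{Min} inspects $\Oh(L)$ tree vertices that are determined by its arguments. A query uses only \op{Min} on $\cK$. Hence each list round of Lemma~\ref{lem:query} takes constant time on polylog processors.
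\end{proof}

\section{Lower Bound}\label{sec:lower}

In this section computation is free. The addresses that a query reads in a round may depend on its arguments and on everything it has read before. A PRAM query with $t$ steps and $q$ processors is of this form, because its own writes can be simulated.

Let $\kappa=20t$ and $K=6\kappa^3(u+q)w$. We assume $n\ge(2K)^{4^t}$ and derive a contradiction. As $2K\le10^5t^3(u+q)w$, this will prove the inequality of Theorem~\ref{thm:lower}.

\subparagraph{The Hard Instance}
Let $m_t=1$, and for $j=t-1,\dots,0$ let
\[
M_j=Km_{j+1}\qquad\text{and}\qquad m_j=(M_j^3+M_j-1)\,m_{j+1}.
\]
Then $2Km_j\le(2Km_{j+1})^4$, so $m_0+1\le(2K)^{4^t}\le n$.

Consider a tree of depth $t$ in which a node of depth $j<t$ has $M_j^3$ children. The children are indexed by the pairs $(a,y)\in[0,M_j^2)\times[0,M_j)$ in lexicographic order. Let $N_j$ be the number of nodes of depth $j$. Every node $v$ gets an independent uniform label $x_v$, from $[0,M_j)$ at depth $j<t$ and from $\{1,2\}$ at depth $t$. We write $X_j$ for the vector of labels at depth $j$.

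A leaf $v$ stands for the one-character string $F(v)=x_v$. A node $v$ of depth $j<t$ with children $v_1,v_2,\dots$ stands for
\[
F(v)=1^{(M_j-1-x_v)m_{j+1}}\;F(v_1)\,F(v_2)\cdots F(v_{M_j^3})\;1^{x_vm_{j+1}}.
\]
This string has length $m_j$. The child $(a,x_v)$ starts at offset $(aM_j+M_j-1)m_{j+1}$ in it, \emph{whatever the labels are}.

We build the string $F(\text{root})\,1$ in epochs $t,t-1,\dots,0$. Epoch $t$ inserts the leaf labels and the final $1$. Epoch $j<t$ inserts the two runs of $1$s for every node of depth $j$, which takes at most $N_jM_jm_{j+1}$ insertions.

A \emph{$j$-question} is a tuple $(v,a_j,\dots,a_{t-1})$ with $v$ of depth $j$ and $a_i\in[0,M_i^2)$. It defines a path from $v$ that leaves a node $v'$ of depth $i$ through the child $(a_i,x_{v'})$. Its \emph{answer} is the label of the leaf at the end. For $j<t$ there are at most $N_jM_j^2m_{j+1}$ such questions.

The leaf reached by a $0$-question has a position in the final string that does not depend on the labels. One LCP query, between that position and the last one, gives the answer. By averaging, we fix the random choices of the data structure so that this query is correct with probability at least $2/3$, over the labels and a uniform $0$-question. The memory $\mu_j$ after epoch $j$ is now a function of $X_{\ge j}$.

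\subparagraph{Eliminating a Round}
A \emph{$j$-scheme} has two parts. Its \emph{advice} $\alpha$ is a bit string of a fixed length at most $N_j/\kappa^2$, drawn from a distribution that depends on $X_{\ge j}$. Its \emph{decoder} is deterministic. It receives $\alpha$ and a $j$-question, reads $\mu_j$ in $t-j$ rounds of at most $q$ cells, and outputs an answer. The \emph{success} of the scheme is the probability that this answer is right, for an independent uniform $j$-question. The data structure gives a $0$-scheme with empty advice and success at least $2/3$.

For a $j$-scheme and a node $v$ of depth $j$, let $\nu_v$ be the distribution of $x_v$ given $(X_{>j},\alpha)$. Let $\Delta_v$ be its total variation distance from the uniform distribution. The labels are independent, so $\sum_vI(x_v;\alpha\mid X_{>j})\le H(\alpha)\le N_j/\kappa^2$. Pinsker's inequality and concavity of the square root give, for uniform $v$,
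\begin{equation}\label{eq:tv}
\mathbb E[\Delta_v]\le1/\kappa .
\end{equation}

\begin{lemma}\label{lem:elim}
If $j<t$ and there is a $j$-scheme with success $s$, then there is a $(j+1)$-scheme with success at least $s-2/\kappa$.
\end{lemma}
\begin{proof}
Write $M=M_j$. Given $X_{>j}$, draw $\alpha$ from its conditional distribution. Then draw $\kappa M$ independent \emph{versions} of $X_j$ from the distribution of $X_j$ given $(X_{>j},\alpha)$. The new advice consists of
\begin{enumerate}
\item the string $\alpha$,
\item every version, together with the addresses and final contents of the cells that epoch $j$ changes when it is run on $\mu_{j+1}$ with this version, and
\item for every $j$-question, the contents in $\mu_{j+1}$ of the cells that the old decoder reads in its first round.
\end{enumerate}
The addresses in the third part are determined by $\alpha$ and the question, so they are the same for all versions. One version takes at most $3uwN_jMm_{j+1}$ bits. Since $N_jM^2m_{j+1}=N_{j+1}/K$, the last two parts, padded to a fixed length, take at most
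\[
(3\kappa u+q)\,w\,N_{j+1}/K\le N_{j+1}/(2\kappa^2)
\]
bits. The first part obeys the same bound, because $N_j\le N_{j+1}/2$.

Let the new decoder receive $(v',a_{j+1},\dots,a_{t-1})$, where $v'$ is the child $(a,y)$ of $v$. It picks the first version with $x_v=y$, and answers arbitrarily if there is none. Under this version, the $j$-question $Q=(v,a,a_{j+1},\dots,a_{t-1})$ has the same answer as the given question. The new decoder simulates the old one on $Q$ and $\alpha$. The memory $\mu_j$ of this version is $\mu_{j+1}$ with the changes listed in the second part. The first round is served entirely from the advice, so only $t-j-1$ rounds read $\mu_{j+1}$.

To bound the success, fix $X_{>j}$, $\alpha$ and $Q$. Let $s_y$ be the probability that the old decoder is right on $Q$, given in addition $x_v=y$; put $s_y=0$ if $\nu_v(y)=0$. The old decoder succeeds with probability $\sum_y\nu_v(y)s_y$. A uniform $(j+1)$-question corresponds to a uniform $Q$ and an independent uniform $y$. If a version is picked, it is distributed as $X_j$ given $X_{>j}$, $\alpha$ and $x_v=y$. So the new decoder succeeds with probability at least
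\[
\sum_y\frac{1-(1-\nu_v(y))^{\kappa M}}{M}\,s_y\;\ge\;(1-e^{-\kappa})\sum_y\min\{\nu_v(y),1/M\}\,s_y .
\]
Here we used $1-e^{-\kappa z}\ge(1-e^{-\kappa})\min\{z,1\}$ for $z=M\nu_v(y)$. The loss is at most $\Delta_v+e^{-\kappa}$. By \eqref{eq:tv}, its expectation is at most $2/\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Applying Lemma~\ref{lem:elim} $t$ times yields a $t$-scheme with success at least $2/3-1/10>0.56$. Its decoder guesses the label of a uniform leaf from the advice alone. By \eqref{eq:tv}, its success is at most $1/2+1/\kappa\le0.55$. This contradiction proves the inequality.

For the last claim let $x=\max\{u,q\}$. We may assume $t\le L$. Then $10^5t^3(u+q)w\le x^{\Oh(1)}$, so $4^t=\Omega(\log n/\log x)$. Together with $t\ge1$, this gives $t=\Omega(\lambda(x))$.
\end{proof}

\section{Application to Squares}\label{sec:app}

A \emph{square} is a non-empty substring of the form $vv$, and a string without squares is \emph{square-free}. Albert \cite[Corollary 16]{Albert} maintains square-freeness under substitutions in constant time with $\Oh(n^\epsilon)$ work. His corollary also covers maintaining all squares, which we do not address.

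\begin{corollary}\label{cor:squares}
Under the updates of Theorem~\ref{thm:subst}, square-freeness can be maintained deterministically in constant time on $\log^{\Oh(1)}n$ processors of a common CRCW PRAM.
\end{corollary}
\begin{proof}
For each power of two $m\le n$ and each $z\in[0,n/m)$, we keep a flag for the region $J=(zm,(z+5)m]$. The flag is set only if the part of $S$ in $J$ contains a square. It is set whenever this part contains a square of half-length in $[m,2m)$ that has no shorter square inside. A shortest square of $S$ satisfies this for some region. So $S$ is square-free if and only if no flag is set. An update touches at most five regions for each $m$, and we recompute their flags. We also count the set flags for each $m$, and a query inspects these $\Oh(L)$ counters.

To recompute a flag, let $k\ge k_0$ be largest with $(2\beta+1)(3r_k+1)\le m$. We list the $\Oh(\beta L)$ level-$k$ anchors of the frozen snapshot in $J$. If there is no such $k$, then $J$ has polylog size and we list all its positions. For all listed $a<a'\le|S|$ we compute $\op{Lcp}(a,a')$ and $\op{Lcs}(a,a')$ on the current string, truncated at the borders of $J$. We set the flag if, for some pair, their sum exceeds $a'-a$. In that case $J$ contains a square.

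Conversely, take a square in $J$ of half-length $\pi\in[m,2m)$ with no shorter square inside. It suffices to find a listed pair $a,a+\pi$ with $a$ in its first half. This is trivial if all positions are listed. Otherwise, note that at most $2\beta$ positions were written since the time of the frozen string. So the first half has an interval $I$ of length $3r_k$ such that neither $I$ nor $I+\pi$ contains such a position. The midpoint of $I$ is not $k$-free in the frozen string, since density would give a shorter square. Hence there is an anchor $a$ with $[a-r_k,a+r_k]\subseteq I$. By consistency, $a+\pi$ is an anchor too.
\end{proof}

\section{Conclusion}

We have determined the parallel query time of \op{DynamicLce} up to a constant factor, for all processor budgets between $\log^c n$ and $n$. It is attained with linear space and constant-time updates.

We made no attempt to reduce the exponent $c$, and it is open how close the update work can come to the sequential bounds. For a fixed query time $t$, our results place the exponent of the necessary work at $2^{-\Theta(t)}$, but they do not determine the constant in this expression. Finally, our lower bound concerns worst-case update cost, and we have not considered amortization.

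\appendix

\section{Proof of Lemma~\ref{lem:list}}\label{app:list}

We begin with a summation routine and a reduction to a shorter, weighted list. We then describe the structure for that list, its updates and its queries.

\subsection{Static Summation}

\begin{lemma}\label{lem:sum}
For $2\le p\le n$, the sum of $\Oh(L)$ non-negative words can be computed in time $\Oh(\lambda(p))$ on $(pL)^{\Oh(1)}$ processors.
\end{lemma}
\begin{proof}
Let $k=\lfloor\log p\rfloor$. We first add $k$ numbers of $k$ bits in constant time on $2^{\Oh(k)}$ processors, by the standard method of guessing and verifying. Column-wise addition is a chain of $\Oh(k^2)$ steps, each of which reads at most one input bit and transforms a state of $\Oh(\log k)$ bits. We can compose the transition tables of $\lceil\sqrt k\rceil$ consecutive steps in constant time, by checking all $2^{\Oh(\sqrt k\log k)}$ sequences of states in parallel. A constant number of such rounds gives the state after every prefix of the chain, and so every bit of the sum. Testing all $2^{2k}$ values then finds the word with these bits.

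Now cut the given words into $k$-bit digits, and arrange the words in groups of $k$. For each group and digit position, add the digits as above and shift the result into place. This leaves $\Oh((L/k)^2)$ words, which we add along a binary tree.
\end{proof}

\subsection{Buckets}

Let $B=2L^{c_0}$ for a constant $c_0$ fixed below. We group consecutive items into \emph{buckets} of between $B/2$ and $B$ items. A smaller bucket occurs only if it is the only one. A bucket is an array of handles, and the record of an item stores its bucket and its index there. The \emph{weight} of a bucket is its size, and its value is the least value in it. The number of buckets is at most some power of two $N=\Theta(n/B)$.

It suffices to maintain a \emph{weighted list} of at most $N$ items with fixed values and fixed weights $\wt(z)\in[1,B]$, under batches of insertions and deletions by index. Let $\start(z)$ be the total weight before $z$. We need \op{Min}, the computation of $\start(z)$, and the search for the item $z$ with $\start(z)<x\le\start(z)+\wt(z)$ for a given $x$. Each query of \op{IndexedList} is one of these, followed by a look into $\Oh(1)$ buckets.

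For a batch, we compute the normal form and mark every touched bucket and its neighbors. A maximal run of marked buckets is the whole list or contains an untouched bucket. Its new content can therefore be cut into buckets of legal size. We delete the old buckets from the weighted list and insert the new ones, which takes $\Oh(b)$ edits. Records and arrays come from free stacks. From now on, an \emph{item} is an item of the weighted list.

\subsection{Data Structure}

\subparagraph{Twin Copies}
We use the following form of global rebuilding \cite{Overmars}. Suppose that a structure needs an occasional \emph{repair}, which takes polylog time on $h\cdot L^{\Oh(1)}$ processors for some $h\ge b$. We keep an \emph{active} and a \emph{standby} copy, and divide the edits into cycles of $2h$. The active copy executes each edit immediately, and the edit is also queued. During the first $h$ edits of a cycle, the standby copy is repaired. During the last $h$ edits, it executes two queued edits per incoming edit. Then the copies exchange roles. Thus the active copy is always current, and each copy receives at most $4h$ edits between repairs.

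We may assume that each step of the repair only reads or only writes the shared memory, so that a step can be executed in several portions. We order the operations of the individual processors by time, and each edit pays for the next polylog many of them. A batch of $m\le b$ edits crosses at most one border of a half cycle. It therefore causes at most six successive batches of at most $m$ edits on the copies. It also causes repair work that takes polylog time on $mL^{\Oh(1)}$ processors.

\subparagraph{Layers}
Let $W_t=2^{\lceil(\log N)/2^t\rceil}$, so that $W_t\le W_{t+1}^2\le2W_t$. Let $\theta=(bL)^{c_1}$, where the constant $c_1$ is sufficiently large in terms of $c_0$. Let $D$ be the largest $t$ with $W_t\ge\theta$, or $0$ if there is none. Then $2^D\le L$ and $W_D<\theta^2$.

A \emph{node} of layer $s$ stores a list of at most $W_s$ items in one contiguous block of memory. The root has layer $0$. A node of layer $D$ is a \emph{leaf}. It stores its items in an array, with exact prefix sums of their weights and a binary tree of minima. It also has a table that names the item at every $B$-th unit of weight.

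Let $s<D$ and $V=W_{s+1}$. A node of layer $s$ consists of twin copies with $h=\lfloor V/(64L)\rfloor\ge b$. Each copy divides the list among its own \emph{children}, which are nodes of layer $s+1$. We maintain the following invariant.
\begin{quote}
(I) A child has at most $V$ items. It has at least $V/8$ items unless it is the only child of its copy.
\end{quote}
A copy reserves $8W_s/V\le8V$ slots for children. Its set of children changes only in a repair. It keeps them in an ordered array, and each child knows its index. Over this array, the copy has a \emph{directory} with four parts.
\begin{enumerate}
\item A binary tree stores, for each of its subtrees, the number of items, their weight and an item of least value.
\item The \emph{exact tree} has fan-out $b$. For each branch of a vertex, it stores the total weight under the branches to its left. The weight before a child is thus a sum of one number per level.
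\item For each $t\in(s,D]$, the \emph{$t$-tree} is a tree of the same kind with fan-out $W_{t+1}$. Each of its numbers may be wrong by up to $BW_{t+1}$. Since $8V\le W_{t+1}^{2^{t-s}+1}$, it has at most $2^{t-s+1}$ levels.
\item The \emph{hint table} names the child at every $(VB)$-th unit of weight, as of the last repair or the construction of the copy.
\end{enumerate}
The directory has $\Oh(VL)$ words.

To \emph{cut} a list means to divide it into parts of between $V/4$ and $V/2$ items, or to leave it whole if it has fewer than $V/4$. A node is built from an array by cutting it, building the children of both copies in parallel, and computing the directories. This takes polylog time on $W_sL^{\Oh(1)}$ processors, because every item is stored in at most $2^D\le L$ leaves. The items of a node can be listed within the same bounds by descending through active copies.

\subparagraph{Serial Numbers}
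A standby copy may still hold an item whose handle has been reused. To avoid confusion, we put the whole structure into twin copies once more, with $h=N$. Each of these two outer copies has its own root, and it gives every inserted item a new \emph{serial number}. Its repair renumbers the items and builds the root from scratch, so $5N$ numbers suffice. It has tables that translate between handles and serial numbers, and that tell which numbers belong to present items. Below the root, an item is represented by its serial number, weight and value. The rest of the description refers to one outer copy, and queries use the active one.

\subparagraph{Locating Items}
The \emph{signature} of a node of layer $s$ is the word in $\{0,1\}^s$ that tells in which copy of each ancestor it lies. Whenever a node with signature $\sigma$ receives an item $z$, by an insertion or by being built, it writes its address to a table cell $\loc[z,\sigma]$. A leaf also keeps the index of $z$ in its array there.

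We claim that, if two nodes with the same signature ever receive $z$, then one of them is discarded before the other receives it. This follows by induction on the layer. Within one copy of a parent, $z$ moves to another child only in a repair, and the repair described below discards the old child first. If the parents differ, the claim holds for them, and discarding a node discards its descendants. Consequently, $\loc[z,\sigma]$ is correct whenever some node with signature $\sigma$ holds $z$. The other cells may contain anything.

\subsection{Updates}

A leaf processes a batch by rebuilding itself on $\theta^{\Oh(1)}$ processors. A copy of an inner node computes the normal form and distributes the edits among its children. An inserted item goes to the child of the nearest old item on its left, or to the first child. The children work in parallel. Afterwards, the copy recomputes the binary tree and the exact tree above the touched children.

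The $t$-trees are refreshed lazily. If $m$ edits of the batch fall below a vertex, then its next $m$ numbers in cyclic order are recomputed from the binary tree. So fewer than $W_{t+1}$ edits have fallen below a vertex since any one of its numbers was exact. This gives the error bound $BW_{t+1}$.

\subparagraph{Repairs}
Each child has a counter of the edits it has received since it was built. A repair takes a child with the largest counter, together with one adjacent sibling if there is one. It lists their items, discards them, cuts the list and builds new children. Then it rebuilds the directory. This takes polylog time on $VL^{\Oh(1)}=hL^{\Oh(1)}$ processors, as required.

We show that no counter exceeds $V/8$; this is the game of \cite{DS}. Let $M\le8V$ be the number of slots. Let $\Phi$ be the sum of $2^{x/(4h)}$ over the counters $x$ of all slots, where an unused slot has $x=0$. Initially $\Phi=M$. Let $\mu$ be the largest term just before a repair. The counters have grown by at most $4h$ in total since the previous repair. As $2^z-2^{z-d}\le0.7\,d\,2^z$ for $d\ge0$, the sum $\Phi$ has grown by at most $0.7\mu$. The repair lowers it by at least $\mu-1$. So there is no net growth if $\mu\ge4$, and $\Phi\le4M$ holds anyway if $\mu<4$. Hence $\Phi\le4M$ after every repair, and at all times each counter is at most $4h(\log(4M)+1)\le8hL\le V/8$.

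A child starts with at most $V/2$ items. It starts with at least $V/4$ unless it is an only child, since two siblings have at least $V/4$ items together. An only child remains one until it is discarded. The bound on the counters therefore preserves (I).

\subparagraph{Cost}
We give each edit $(bL)^{\Oh(1)}$ processors and pass them down with the edit. The time $T_s$ for a batch on layer $s$ satisfies $T_s\le6T_{s+1}+L^{\Oh(1)}$. Since $6^D\le L^3$, the total time is polylog.

The directories, the queue and the workspace of the repairs of a node take $VL^{\Oh(1)}=\Oh(W_s)$ words, because $W_s\ge V^2/2$ and $V\ge\theta$. The block size $R_s$ of layer $s$ thus satisfies
\[
R_s\le16\,(W_s/W_{s+1})\,R_{s+1}+\Oh(W_s),\qquad R_D=\Oh(W_D).
\]
Hence $R_s=\Oh(16^DW_s)=\Oh(L^4W_s)$. With the tables and the outer repairs, the space is $NL^{\Oh(1)}$, where the exponent depends on neither $c_0$ nor $c_1$. We take this exponent as $c_0$, which makes the space $\Oh(n)$. A batch uses $(bL)^{\Oh(1)}$ further words. The empty structure has $\Oh(L)$ nodes with at most one child per copy, so it is set up with polylog work.

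\subsection{Queries}

The root is \emph{visible}, and so are the children of the active copy of a visible node. The visible nodes of layer $t$ partition the current list. By (I) and induction on $t$, each of them has at least $W_t/8$ items unless it is the only one. For a visible node $v$, let $\wt(v)$ be its weight and $\start(v)$ the weight before it.

\subparagraph{The Path of an Item}
Given $z$, we test for all $\sigma\in\{0,1\}^D$ and all $s<D$ whether the active copy of the node at $\loc[z,\sigma_1\cdots\sigma_s]$ is copy $\sigma_{s+1}$. The signature of the visible leaf that holds $z$ passes all its tests. Any other word fails at the first bit where it deviates from this signature, whatever the invalid cells contain. So we find all visible nodes that hold $z$ in constant time on polylog processors. With the item counts in the binary trees, updates can therefore convert between an item and its index in polylog time.

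\subparagraph{Minima}
The place where the paths of $z$ and $z'$ separate determines their order. The items between them are covered by $\Oh(D+1)$ ranges of children or of leaf cells. Each range is covered by $\Oh(L)$ vertices of a binary tree, which are determined by the ends of the range. We take the minimum over these vertices in constant time.

\subparagraph{Prefix Weights}
The value $\start(z)$ is the sum of one prefix sum in a leaf and of one number per level of each exact tree on the path. These are $1+\sum_{s<D}\Oh(\log W_{s+1}/\log b)=\Oh(L/\log b)$ numbers. We copy them into an array whose layout is fixed at set-up. Adding them in pairs takes time $\Oh(\lambda(b))$, and Lemma~\ref{lem:sum} takes time $\Oh(\lambda(p))$. We use the faster method.

\subparagraph{Searching by Weight}
We look for the item that contains the unit of weight $x$. An exact prefix sum on every layer would be too slow, so we descend with estimates.

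Let $v$ be a visible node of layer $s$, and let $\max\{s,1\}\le t\le D$. The \emph{$t$-estimate} of $\start(v)$ is obtained from the $t$-trees of the ancestors of $v$. It has fewer than $2^{t+2}\le4L$ summands. Its error is thus at most $4LBW_{t+1}\le4LB\sqrt{2W_t}\le W_t/32$, because $W_t\ge\theta$.

At stage $s$ we know at most two visible nodes of layer $s$, one of which contains $x$. For each of them and each $t\in(s,D]$, we have an array of $2^{t-s+1}$ numbers whose sum is the $t$-estimate. Stage $0$ has the root and arrays of zeros. With $V=W_{s+1}$, the next stage is reached in three steps.
\begin{enumerate}
\item For each known node $v$, we add the four numbers of its $(s+1)$-estimate and subtract the result from $x$. We read the hint closest to this offset, and consider the children within $\Oh(B)$ places of the one it names.

If $v$ contains $x$, then one of these children does. Indeed, the estimate errs by at most $V$, and the hints are $VB$ apart. Every border between children has moved by at most $4hB\le VB$ since the hints were computed. Finally, siblings have weight at least $V/8$.

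\item For each considered child and each $t\in(s,D]$, we append its at most $2^{t-s+1}$ numbers from the $t$-tree of $v$ to a copy of the array of $v$. Two rounds of pairwise additions leave $2^{t-s}$ numbers, as stage $s+1$ requires.

\item We keep a child $v'$ with $(s+1)$-estimate $E$ if $E-V/32<x\le E+\wt(v')+V/32$. The child that contains $x$ is kept. Every kept child satisfies $\start(v')-V/16<x\le\start(v')+\wt(v')+V/16$. Three children cannot all satisfy this, since the middle one has weight at least $V/8$.
\end{enumerate}
Each stage takes constant time on polylog processors. We stop as soon as $s=D$ or $W_s\le p$. Since $\theta\ge b$, this happens after $\Oh(\lambda(\max\{p,b\}))$ stages.

If $s=D$, we compute the exact starts of the remaining leaves as above. The table of the correct leaf leaves $\Oh(B)$ items, and its prefix sums identify the answer. Otherwise, the blocks of the remaining nodes have $\Oh(L^4p)$ words, and one of these words is the serial number we seek. For every word that is the serial number of a present item $z$, we compute $\start(z)$ in parallel and test whether $z$ contains $x$. All successful tests report the same item. In both cases the time is $\Oh(\lambda(\max\{p,b\}))$ on $(pL)^{\Oh(1)}$ processors. This proves Lemma~\ref{lem:list}. \qed

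\section{Proof of Lemma~\ref{lem:anchors}}\label{app:anchors}

We use induction on $k$. For $k=0$, we have $x\in A_0$ exactly if $S[x]\ne0$, and a $0$-free position $x$ has $S[x-1,x+1]=000$. All three claims follow. Now let $k\ge1$ and $g=2^k$.

\subparagraph{Sparseness}
Elements of $A_{k-1}$ are at least $g/2$ apart. Two of them at distance less than $g$ are therefore consecutive, and the second is the partner of the first. Either one of them is redundant or they are joined by an edge. So they are not both in $A_k$.

\subparagraph{Consistency}
The decision for $x$ depends on the colored subpath within $\rho$ edges, whose vertices lie within distance $\rho g$ of $x$. The color of a vertex depends on its partner, and on whether that partner is redundant. So the decision is determined by the elements of $A_{k-1}$ within distance $(\rho+2)g$ and the characters within distance $(\rho+5)g$. By induction, it is determined by the characters within distance $(\rho+5)g+Lg/2$. For large $n$ this is at most $Lg=r_k$.

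\subparagraph{Density}
Let $x$ be $k$-free. Suppose first that some $a\in A_{k-1}$ is within distance $2g$ of $x$. If $a$ were not redundant, then $a$ or one of its neighbors would be in the maximal independent set $A_k$, at distance less than $3g$ from $x$. So $a$ has a partner $a'$ with the same window. Then $S[a-3g,a+3g]$ has period $a'-a<g$, and this segment contains $S[x-g,x+g]$. Both $a$ and $a'$ are within distance $3g=6\cdot2^{k-1}$ of $x$, as claimed.

Otherwise, every $y\in[x-g/2,x+g/2]$ is $(k-1)$-free. By induction, each segment $S[y-g/2,y+g/2]$ has a period of length at most $g/2$. Consecutive segments share $g$ positions, and their union is $S[x-g,x+g]$. Starting from $y=x$ and applying Lemma~\ref{lem:glue} repeatedly, the period that the induction provides for $x$ extends to this union. \qed

\end{document}
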